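# The Quantum Memory Cost of State Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum state certification, one receives copies of an unknown $d$-dimensional state $\rho$ and must decide whether it equals a known state $\sigma$ or is $\epsilon$-far from it in trace norm. In the worst case this takes $\Theta(d^{3/2}/\epsilon^2)$ copies without quantum memory and $\Theta(d/\epsilon^2)$ copies with unlimited quantum memory.

We determine the whole tradeoff. Suppose the tester has $q$ qubits, which may stay coherent for the entire experiment, and unlimited classical memory. Up to logarithmic factors, the copy complexity is
$$\frac{d}{\epsilon^2}+\min\left\{\frac{d^{3/2}}{(q+1)^{1/4}\epsilon^2},\ \frac{d^2}{(q+1)\epsilon^4}\right\}.$$
In particular, any polynomial improvement over incoherent measurements requires a memory exponentially larger than the system being certified.

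We also give instance-optimal bounds, for every $q$, when $\sigma$ is nearly pure. Here memory has a very different effect. The "curse of dimensionality" that Chen, Li and O'Donnell found for such states persists up to $\frac12\log_2 d$ qubits and is gone at $\log_2 d$ qubits.

## 1 Introduction

Let $\sigma\in\mathbb C^{d\times d}$ be a known density matrix. To *certify* $\sigma$ to error $\epsilon$ is to distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1>\epsilon$, with probability at least $2/3$, given copies of $\rho$. The case $\sigma=\rho_{\rm mm}:=\mathbb 1/d$ is *mixedness testing*.

The two extreme measurement models are well understood. With a joint measurement on all copies, the worst-case complexity is $\Theta(d/\epsilon^2)$ [OW15, BOW19]. With incoherent measurements, which act on one copy at a time, it is $\Theta(d^{3/2}/\epsilon^2)$ [BCL20, CLO22, CHLL22].

**Bounded Quantum Memory.** The usual reason to study incoherent measurements is that quantum memory is expensive. Yet the lower bounds for them say nothing about a device that can store even one copy. Lower bounds for measurements on $t$ copies at a time [CCHL21, WC26] do not cover such a device either, because they force it to measure its memory after every batch.

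A register that is never reset can interact with all the copies, and this is known to be useful. For instance, $\log_2 d$ qubits suffice to evolve a state under $e^{-i\theta\rho}$ [LMR14]. To our knowledge, it has not been ruled out that $O(\log d)$ qubits achieve the optimal rate $d/\epsilon^2$.

**Two Sources of Hardness.** Chen, Li and O'Donnell [CLO22] traced the difficulty of certifying a given $\sigma$ with incoherent measurements to two kinds of perturbation.

- The first acts inside a group of comparable eigenvalues, as in mixedness testing.
- The second couples large eigenvalues to small ones. It has no classical counterpart, and it forces $\sqrt d/\epsilon^2$ copies even for states that are almost pure. They call this a curse of dimensionality.

This paper asks:

> *How many qubits of memory does it take to overcome each of these obstacles?*

### 1.1 Our Results

Let $N_q(\sigma,\epsilon)$ be the number of copies needed by a tester that receives them one at a time and carries at most $q$ qubits between arrivals (Definition 3.1). Classical memory, adaptivity and computation are unrestricted. Write $\bar q=q+1$ and
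$$N^*(d,\epsilon,q):=\frac{d}{\epsilon^2}+\min\left\{\frac{d^{3/2}}{\bar q^{1/4}\epsilon^2},\ \frac{d^2}{\bar q\,\epsilon^4}\right\}.$$
Throughout, $d\ge2$, $\epsilon$ is at most a small absolute constant $\epsilon_0$, and tildes hide powers of $\log(d/\epsilon)$.

**Theorem 1.1** (see Theorems 5.8 and 6.1). *For every $q\ge0$ and every $d$-dimensional state $\sigma$,*
$$N_q(\sigma,\epsilon)\le\widetilde O(N^*(d,\epsilon,q))\qquad\text{and}\qquad N_q(\rho_{\rm mm},\epsilon)\ge\widetilde\Omega(N^*(d,\epsilon,q)).$$

So for $0<\gamma\le1/2$, the memory needed to reach $d^{3/2-\gamma}/\epsilon^2$ copies is $\min\{d^{4\gamma},d^{1/2+\gamma}/\epsilon^2\}$ qubits, up to logarithmic factors. The optimal rate takes $\widetilde\Theta(\min\{d^2,d/\epsilon^2\})$ qubits. For an $n$-qubit system, a quantum computer with $\mathrm{poly}(n)$ qubits saves at most a factor $\mathrm{poly}(n,\log(1/\epsilon))$ over incoherent measurements.

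The lower bound transfers to every target. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$, and let $\mu_k=\sum_{i\ge k}\lambda_i$.

**Corollary 1.2.** *For every $\sigma$ and every $k\ge2$ with $\mu_k\ge\epsilon/\epsilon_0$,*
$$N_q(\sigma,\epsilon)\ge\widetilde\Omega\big(\mu_k^{-1}N^*(k,\epsilon/\mu_k,q)\big).$$

Thus the first obstacle of [CLO22] yields only to a very large memory. For nearly pure states, the second yields to a small one. Let $r(\delta)$ be the least $r\ge1$ with $\sum_{i>r}\lambda_i\le\delta$, and put
$$g_q(r):=\min\{\sqrt r,\ 1+r/2^q\}.$$

**Theorem 1.3.** *For every $\sigma$ with $\lambda_1\ge1-\epsilon/100$ and every $q\ge0$,*
$$\Omega\left(\frac{g_q(r(4\epsilon^2))}{\epsilon^2\log(d/\epsilon)}\right)\le N_q(\sigma,\epsilon)\le O\left(\frac{g_q(r(\epsilon^2/100))}{\epsilon^2}\right).$$

Both sides discard $\Theta(\epsilon^2)$ of the spectral mass. In [CLO22], the lower bound discards $\Theta(\epsilon)$.

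**Example 1.4.** The curse of dimensionality is illustrated in [CLO22] by $\sigma=\mathrm{diag}(1-d^{-2},d^{-3},\dots,d^{-3})$. For $\epsilon$ below a small multiple of $1/d$, Theorem 1.3 and Corollary 7.3 give
$$N_q(\sigma,\epsilon)=\widetilde\Theta\big(\min\{\sqrt d,\ 1+d/2^q\}/\epsilon^2\big).$$
The first $\frac12\log_2d$ qubits gain essentially nothing. Each further qubit halves the cost, until no dependence on $d$ is left.

We do not obtain matching bounds for every $\sigma$. What remains open is the effect of memory on perturbations that couple *many* large eigenvalues to many small ones.

### 1.2 Related Work

**State Certification.** The instance-dependent bounds of [CLO22] were extended to adaptive measurements in [CHLL22] and to unrestricted measurements in [OW25].

The work closest to Theorem 1.1 is that of Wadhwa and Chen [WC26] on $t$-copy measurements. They prove an upper bound $\widetilde O(d^2/(\sqrt t\epsilon^2)+d/\epsilon^2)$ and record a folklore upper bound $O(d^2/(t\epsilon^4)+d/\epsilon^2)$. Improving on [CCHL21], they also prove a lower bound $\Omega(d^{3/2}/(t^{1/4}\epsilon^2))$ for nonadaptive measurements when $\epsilon\le O(d^{-3/2}t^{-7/4})$. Our lower bound allows adaptivity, any $\epsilon\le\epsilon_0$, and a memory that is never reset.

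**Learning With Bounded Quantum Memory.** The model goes back to [CCHL22]. Tradeoffs for purity testing and estimation are known when the memory is reset after every second copy [CGY24, GHYZ24, LLT+26]. The expression $\min\{\sqrt d,d/2^q\}$ appears there for purity testing. Limited memory has also been studied for stabilizer testing [AS26]. Tao and Shen [TS26] prove lower bounds for property estimation with persistent memory, in terms of the memory dimension $2^q$. Theorem 1.1 needs an argument whose loss is polynomial in $q$ itself.

**Sources of the Techniques.** Bounds on the trace of the Fisher information originate with Gill and Massar [GM00]. Estimates of this kind for $t$-copy measurements underlie the tomography lower bounds of [CLL24, KLMR26, NZ26]. Our reduction from testing to Fisher information resembles the classical streaming argument of [DGKR19] and the adaptive single-copy framework of [ADLY26]. Section 5.3 is a quantum version of the entropy argument in stochastic localization [Eld20, EM22], and is also in the spirit of [BH13]. Our algorithms use the unbiased estimator of [PSW25, PSTW25] and density matrix exponentiation [LMR14].

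## 2 Overview of Techniques

### 2.1 Lower Bound

**From Testing to Learning.** The acceptance probability of a tester is a polynomial $f(\rho)$. It must drop by a constant as $\rho$ diffuses away from $\rho_{\rm mm}$, so its Laplacian is large somewhere. A new copy contributes to this Laplacian only through what the tester already knows about $\rho$. This gives
$$N\cdot F\gtrsim d^3/\epsilon^4,$$
where $F$ is a normalized trace of the quantum Fisher information in the transcript and the memory. A measured copy has $F\le1$, and a stored copy has $F\approx d$. Our main technical result is
$$F\le\widetilde O(N\sqrt{\bar q}+\bar qd).\tag{1}$$
The two terms correspond to the two branches of $N^*$.

**Correlations Across a Cut.** Purify each copy with a reference system. If the memory is measured at the end, then $F=\mathbb E\|\sum_t(M_t-\rho_{\rm mm})\|_2^2$, where $M_t$ is the posterior state of reference $t$.

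The cross term between two adjacent time intervals is the expectation of a sum of swaps in an auxiliary state, namely the average of the *product* of the two posteriors. Only $q$ qubits cross the boundary between the intervals, and we show that this state has mutual information $O(q)$. That much information can shift the sum of swaps by only about $\sqrt q$ standard deviations. Summing over dyadic intervals gives the first term of (1).

**Removing the Memory.** In the testing argument the memory is not measured. Charging each cut for the copies it might hold would count the term $\bar qd$ far too often. Instead, we weakly measure collective observables of the references, in blocks of $m$ copies, for time at most $1/d$.

This shrinks the signal by only a constant factor. It also drains entropy from the memory at a rate that dominates the memory's remaining Fisher information about the blocks. So at some moment the memory contributes at most $(N/m)qd$. The price is that the copies within a block become correlated, by about $m^2/d^2$ nats. For $m\approx d\sqrt{\bar q}$ this is comparable to what the memory could already carry, and the cut argument survives.

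### 2.2 Upper Bound

The tester first forms a very noisy estimate of $\rho-\sigma$, using the largest batches that fit in memory. It then measures that estimate, as an observable, on fresh copies. This gives the first branch of $N^*$. The second is the folklore tester.

**Why Are Nearly Pure States Different?** Suppose $\rho$ has a small off-diagonal column $y$ next to its dominant eigenvector $e_1$. A memory prepared in $e_1$ can be rotated slightly toward $y$ by every copy, and the rotations add coherently. A $q$-qubit register can follow only $2^q$ directions in this way. Our lower bound shows that this gain adds to what is learned classically and does not multiply it.

**Roadmap.** Section 3 collects preliminaries. Section 4 reduces testing to Fisher information, and Section 5 proves (1). Section 6 gives the algorithm. Section 7 treats nearly pure targets.

## 3 Technical Preliminaries

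**Notation.** The letter $C$ and the symbol $\lesssim$ refer to absolute constants. We write $\|\cdot\|_p$ for Schatten norms and $\overline{\mathrm{tr}}$ for the normalized trace. Entropy $S$, mutual information $I$ and relative entropy $D$ are in nats.

Fix an orthonormal basis $T_1,\dots,T_{d^2-1}$ of the traceless Hermitian matrices. We use the standard identities
$$h:=\sum_aT_a\otimes T_a=\mathrm{SWAP}-\tfrac1d\mathbb 1,\qquad\sum_aT_a^2=(d-\tfrac1d)\mathbb 1,\qquad\sum_a[T_a,[T_a,T_b]]=2dT_b.\tag{2}$$
The operator $h$ has norm at most $2$, and both of its partial traces vanish. We write $h_{st}$ for $h$ acting on systems $s$ and $t$.

### 3.1 Protocols With Quantum Memory

**Definition 3.1.** A *$q$-qubit protocol* has a register $Q$ of dimension $2^q$ in a fixed initial state. In step $t$ it receives a copy of $\rho$ in a register $P_t$ and applies a quantum instrument from $QP_t$ to $Q$. The instrument may depend on all earlier outcomes, and its outcome is appended to the *transcript* $c$. A *tester* ends by measuring $Q$, depending on $c$, and accepting or rejecting.

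As in [CLO22], the lower bounds are written for finite outcome sets, and nothing depends on their size. Adaptive $t$-copy measurements form a $q$-qubit protocol whenever $(t-1)\lceil\log_2d\rceil\le q$.

### 3.2 The Fisher Norm

For a state $\alpha$ with eigenvalues $a_u$ and a Hermitian matrix $X$, written in an eigenbasis of $\alpha$, let
$$\|X\|_\alpha^2:=\sum_{u,v}\frac{2|X_{uv}|^2}{a_u+a_v}=\sup_{B=B^\dagger}\frac{\mathrm{tr}(BX)^2}{\mathrm{tr}(\alpha B^2)}.$$
The Bures distance is given by $d_B(\alpha,\beta)^2=2-2\|\sqrt\alpha\sqrt\beta\|_1$. It is a metric, and its square is jointly convex.

**Fact 3.2.**

1. $\|X\|_1\le\|X\|_\alpha$, and $\|\Lambda(X)\|_{\Lambda(\alpha)}\le\|X\|_\alpha$ for every channel $\Lambda$.
2. $\|Y\otimes\rho_{\rm mm}+\sum_aX_a\otimes T_a\|^2_{\alpha\otimes\rho_{\rm mm}}=\|Y\|_\alpha^2+d\sum_a\|X_a\|_\alpha^2$.
3. If $X$ is traceless and supported on the support of $\alpha$, then $-\partial_s^2S(\alpha+sX)|_{s=0}\ge\|X\|_\alpha^2$.
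4. $d_B(\alpha,\beta)\le\|\beta-\alpha\|_\alpha$.

*Proof.* Part 1 follows from the variational formula, using $B=\mathrm{sign}(X)$ and the Kadison–Schwarz inequality. Part 2 follows from the explicit formula and orthogonality. In part 3, the left side equals $\sum|X_{uv}|^2(\ln a_u-\ln a_v)/(a_u-a_v)$, and the logarithmic mean is at most the arithmetic mean. For part 4, apply a measurement that attains the fidelity, bound the squared Hellinger distance by $\chi^2$, and use part 1. ∎

### 3.3 Entropy Inequalities

The *total correlation* of a state $\beta$ on $B_1\cdots B_n$ is
$$\mathrm{TC}(\beta)=\sum_tS(B_t)-S(B_1\cdots B_n)=D\Big(\beta\,\Big\|\,\bigotimes_t\beta_t\Big).$$
It does not increase when parts of the $B_t$ are discarded, and it bounds the mutual information across any bipartition of the $n$ systems. Subadditivity of conditional entropy gives
$$\sum_tI(A:B_t)\le I(A:B_1\cdots B_n)+\mathrm{TC}(\beta).\tag{3}$$
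We also use $I(A:Q\mid B)\le2\ln\dim Q\le2q$.

The next lemma is a variant of inequalities in [WS95, FO24]. It is proved in Appendix A.

**Lemma 3.3.** *If states $\omega,\omega_0$ satisfy $\omega\preceq\kappa\omega_0$, then for every $M\ge3$,*
$$D(\omega\|\omega_0)\lesssim\big(d_B(\omega,\omega_0)^2+\kappa/M\big)\ln M.$$

## 4 General Lower Bound Framework

**Definition 4.1.** Let $\Lambda$ be the channel from $N$ copies to $(c,Q)$ that a protocol implements, and let $\alpha=\Lambda(\rho_{\rm mm}^{\otimes N})$. With $L_a=\sum_tT_a^{(t)}$, set
$$F(\Lambda):=\sum_a\big\|\Lambda(L_a\rho_{\rm mm}^{\otimes N})\big\|_\alpha^2.$$
Let $F_q(N)$ be the supremum of $F(\Lambda)$ over $q$-qubit protocols on at most $N$ copies.

The quantity $F(\Lambda)$ does not depend on the basis $\{T_a\}$. Fact 3.2(1) gives
$$F_q(N)\le\sum_a\overline{\mathrm{tr}}\,L_a^2\le Nd.\tag{4}$$

Write $\partial_a$ for the derivative in $\rho$ along $T_a$, and $\nabla^2=\sum_a\partial_a^2$.

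**Lemma 4.2.** *Let $f(\rho)$ be the acceptance probability of a $q$-qubit tester on $N$ copies. If $\|\rho-\rho_{\rm mm}\|_\infty\le1/(2d)$, then $|\nabla^2f(\rho)|\le8\sqrt{Nd^3F_q(N)}$.*

*Proof.* First take $\rho=\rho_{\rm mm}$. Let $\alpha_t(\rho)$ be the state of the transcript and memory after $t$ steps, so that $\alpha_{t+1}(\rho)=\Lambda_{t+1}(\alpha_t(\rho)\otimes\rho)$ for a channel $\Lambda_{t+1}$. At $\rho_{\rm mm}$ we have $\partial_a\rho^{\otimes t}=dL_a\rho_{\rm mm}^{\otimes t}$, and hence $\sum_a\|\partial_a\alpha_t\|^2_{\alpha_t}\le d^2F_q(N)$.

Put $Y_t=\nabla^2\alpha_t$. Then $Y_0=0$ and
$$Y_{t+1}=\Lambda_{t+1}\Big(Y_t\otimes\rho_{\rm mm}+2\sum_a\partial_a\alpha_t\otimes T_a\Big).$$
By Fact 3.2(1, 2),
$$\|Y_{t+1}\|^2_{\alpha_{t+1}}\le\|Y_t\|^2_{\alpha_t}+4d^3F_q(N).$$
Therefore $|\nabla^2f(\rho_{\rm mm})|\le\|Y_N\|_1\le2\sqrt{Nd^3F_q(N)}$.

For general $\rho$, the matrix $\rho'=2\rho-\rho_{\rm mm}$ is a state. The channel $\mathcal N(X)=\frac12X+\frac12\mathrm{tr}(X)\rho'$ sends $\rho_{\rm mm}+2\Delta$ to $\rho+\Delta$ for traceless $\Delta$. So $\nabla^2f(\rho)=4\nabla^2(f\circ\mathcal N)(\rho_{\rm mm})$. Since $f\circ\mathcal N$ is the acceptance probability of another $q$-qubit tester, the first case applies. ∎

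**Theorem 4.3.** *If a $q$-qubit tester on $N$ copies solves mixedness testing to error $\epsilon\le\epsilon_0$ with probability at least $0.65$, then $N\,F_q(N)\gtrsim d^3/\epsilon^4$.*

*Proof.* Let $G_u=\sum_aW_a(u)T_a$, where the $W_a$ are independent standard Brownian motions. Put $s=A^2\epsilon^2/d^3$ for a constant $A$ chosen below. Let $\theta$ be the first time at which $\|G_u\|_\infty=1/(2d)$, capped at $s$.

The matrix $G_s$ is a traceless GUE matrix, so $\mathbb E\|G_s\|_\infty\lesssim\sqrt{sd}$. Doob's inequality gives $\Pr[\theta<s]\lesssim A\epsilon$. Moreover, $\|G_s\|_2^2/s$ is $\chi^2$ with $d^2-1$ degrees of freedom. So with probability at least $0.95$,
$$\|G_s\|_1\ge\|G_s\|_2^2/\|G_s\|_\infty\gtrsim sd^2/\sqrt{sd}=A\epsilon.$$
Choose $A$ large and then $\epsilon_0$ small, so that $\|G_\theta\|_1>\epsilon$ with probability at least $0.9$.

Then $\mathbb Ef(\rho_{\rm mm}+G_\theta)\le0.45$, while $f(\rho_{\rm mm})\ge0.65$. By Dynkin's formula and Lemma 4.2,
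$$0.2\le\frac12\,\mathbb E\int_0^\theta|\nabla^2f(\rho_{\rm mm}+G_u)|\,du\le4A^2\epsilon^2\sqrt{NF_q(N)/d^3}.\qquad∎$$

## 5 Lower Bound With Bounded Quantum Memory

The main goal of this section is the following inequality.

**Theorem 5.1.** $F_q(N)\lesssim(N\sqrt{\bar q}+\bar qd)\log^2(2Nd)$.

By (4), we may assume $\bar q\le d^2$. Let $m$ be the power of two with $d\sqrt{\bar q}/2<m\le d\sqrt{\bar q}$, so that $m\le d^2$. Receiving and discarding extra copies does not change $F(\Lambda)$. It therefore suffices to prove
$$F(\Lambda)\lesssim N\sqrt{\bar q}\,\ell^2,\qquad\ell:=\log(2Nd),\tag{5}$$
when $N\ge m$ is a power of two. Fix such an $N$ and a protocol $\Lambda$, and divide $[N]$ into $N/m$ consecutive *blocks* of length $m$.

### 5.1 Sums of Swaps

**Lemma 5.2.** *On $n+1$ qudits, $X_n=\sum_{s=1}^nh_{s0}$ satisfies $\overline{\mathrm{tr}}\,e^{\theta X_n}\le e^{2n\theta^2}$ for all real $\theta$.*

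*Proof.* By convexity, $e^{\theta h}\preceq\cosh(2\theta)\mathbb 1+\frac12\sinh(2\theta)h$. The operator $X_{n-1}$ does not act on qudit $n$, and the partial trace of $h_{n0}$ over that qudit vanishes. By the Golden–Thompson inequality,
$$\overline{\mathrm{tr}}\,e^{\theta X_n}\le\overline{\mathrm{tr}}\big(e^{\theta X_{n-1}}e^{\theta h_{n0}}\big)\le\cosh(2\theta)\,\overline{\mathrm{tr}}\,e^{\theta X_{n-1}}.$$
Iterate, using $\cosh(2\theta)\le e^{2\theta^2}$. ∎

**Lemma 5.3.** *Let $J,J'$ be disjoint sets of $n$ qudits each, and let $W=\sum_{s\in J,\,t\in J'}h_{st}$. Let $\tau$ be a random state on $JJ'$ such that $\mathbb E\tau_J$ is maximally mixed and $\mathbb E\sum_{t\in J'}I(J:t)_\tau\le b$. Then*
$$\big|\mathbb E\,\mathrm{tr}\big(W(\tau-\tau_J\otimes\tau_{J'})\big)\big|\lesssim n\sqrt{(b+1)\log(2nd)}.$$

*Proof.* Fix $t\in J'$ and let $X=\sum_{s\in J}h_{st}$. By Lemma 5.2, for $K=C\sqrt{n\log(2nd)}$, at most a fraction $(nd)^{-2}$ of the eigenvalues of $X$ exceed $K$ in absolute value. Split $X=X_{\rm small}+X_{\rm big}$ accordingly. Since $\|X\|_\infty\le2n$, we have $\overline{\mathrm{tr}}|X_{\rm big}|\le2/(nd^2)$.

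Every state $\beta$ on $J\cup\{t\}$ satisfies $\beta\preceq d^2\beta_J\otimes\rho_{\rm mm}$. Apply this to $\tau_{Jt}$ and to $\tau_J\otimes\tau_t$, and take expectations. The contribution of $X_{\rm big}$ is then at most $4/n$.

By Pinsker's inequality, $X_{\rm small}$ contributes at most $K\sqrt{2\,\mathbb EI(J:t)_\tau}$. Summing over $t$ and using Cauchy–Schwarz gives the bound $4+K\sqrt{2nb}$. ∎

### 5.2 Weakly Measuring the References

Let each input $P_t$ be maximally entangled with a reference $R_t$, in the state $|\Phi\rangle$. For each block $j$, let $L_{j,a}$ be the sum of $T_a$ over the references of that block. From now on, $L_a=\sum_jL_{j,a}$ acts on $R=R_1\cdots R_N$.

We measure all the $L_{j,a}$ continuously. Let $\xi_{j,a}$ be independent standard Brownian motions, and let $K_u$ solve the Itô equation
$$dK_u=\Big(\sum_{j,a}L_{j,a}\,d\xi_{j,a}-\frac12\sum_{j,a}L_{j,a}^2\,du\Big)K_u,\qquad K_0=\mathbb 1.\tag{6}$$
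We use the following standard facts about diffusive measurements.

**Fact 5.4** (see [BG09]). *The operators $K_u$ are invertible. With respect to Wiener measure, they are the Kraus operators of an instrument whose outcome $\xi$ is the path up to time $u$. The averaged state evolves with generator $\mathcal L(X)=-\frac12\sum_{j,a}[L_{j,a},[L_{j,a},X]]$. Under the law of the outcome, the normalized posterior state satisfies*
$$d\Psi=\mathcal L(\Psi)\,du+\sum_{j,a}\big(L_{j,a}\Psi+\Psi L_{j,a}-2\langle L_{j,a}\rangle\Psi\big)\,dW_{j,a},$$
*where $\langle X\rangle=\mathrm{tr}(X\Psi)$ and the $W_{j,a}$ are independent standard Brownian motions.*

From here on, expectations refer to the law of the outcomes. We record three consequences.

- Since $\mathcal L(\mathbb 1)=0$, the averaged state of $R$ stays maximally mixed.
- By (2), $\mathcal L(L_a)=-dL_a$.
- The measurement acts independently on each block, and it commutes with the protocol.

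The next lemma says that the measurement leaves the inputs close to a product state.

**Lemma 5.5.** *Run the measurement for time $u\le1/d$ before the protocol starts. Let $\varphi$ be the pure state, given $\xi$, of the $m$ pairs $P_tR_t$ in one block. Its total correlation among these pairs satisfies $\mathbb E\,\mathrm{TC}(\varphi)\lesssim\bar q\log(2d)$.*

*Proof.* Drop the block index. By (2), $\mathsf C:=\sum_aL_a^2$ is a scalar plus $2\sum_{s<t}h_{st}$. It commutes with all permutations and with every $G^{\otimes m}$.

Let $G$ solve the Stratonovich equation $dG=\sum_aT_aG\circ d\xi_a$ with $G_0=\mathbb 1$. In Itô form,
$$dG^{\otimes m}=\Big(\sum_aL_a\,d\xi_a+\tfrac12\mathsf C\,du\Big)G^{\otimes m}.$$
So the solution of (6) on this block is $G^{\otimes m}e^{-u\mathsf C}$, and
$$|\varphi\rangle\propto G^{\otimes m}e^{-u\mathsf C}|\Phi\rangle^{\otimes m}.$$

Fix $t$ and let $X=\sum_{s\ne t}h_{st}$. This operator commutes with $\mathsf C$ and with $G^{\otimes m}$, and $\mathsf C-2X$ acts trivially on $R_t$. Hence $e^{2uX}|\varphi\rangle$ is a product vector between $P_tR_t$ and the other pairs.

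Let $1-p$ be the largest eigenvalue of the marginal of $\varphi$ on $P_tR_t$. Then $p$ is the squared distance from $|\varphi\rangle$ to the set of (unnormalized) product vectors, so $p\le\langle\varphi|(e^{2uX}-1)^2|\varphi\rangle$. The averaged state of the references is maximally mixed. Thus
$$\mathbb Ep\le\overline{\mathrm{tr}}\,e^{4uX}-2\,\overline{\mathrm{tr}}\,e^{2uX}+1\le e^{32mu^2}-1\lesssim m/d^2.$$
Here we used Lemma 5.2, Jensen's inequality with $\overline{\mathrm{tr}}X=0$, and $m\le d^2$.

Finally, $S(P_tR_t)\le p\ln(ed^2/p)$, which is concave and increasing in $p$. So $\mathbb ES(P_tR_t)\lesssim(m/d^2)\log(2d)$. Sum over $t$ and use $m^2\le d^2\bar q$. ∎

### 5.3 Removing the Memory

Run both the protocol and the weak measurement. Let $\Psi$ be the final state of $QR$ given $(c,\xi)$. For $J\subseteq[N]$, let $\Psi_J$ be its marginal on $R_J$, and define the $d\times d$ matrix
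$$Z_J:=\sum_{t\in J}(\Psi_t-\rho_{\rm mm}).$$

**Lemma 5.6.** *There is a time $u\le1/d$ at which $F(\Lambda)\lesssim\mathbb E\|Z_{[N]}\|_2^2+N\sqrt{\bar q}$.*

*Proof.* Run the protocol first, and let $\omega$ be the resulting state of $(c,Q,R)$. Then $\mathrm{tr}_R(L_a\omega)=\Lambda(L_a^{\top}\rho_{\rm mm}^{\otimes N})$. The transposes $T_a^\top$ form another orthonormal basis. By the variational formula, there are Hermitian operators $B_a$ on $Q$, depending on $c$, with
$$\sum_a\mathrm{tr}(\alpha B_a^2)=1,\qquad\sum_a\mathrm{tr}\big((B_a\otimes L_a)\omega\big)=\sqrt{F(\Lambda)}.$$

Now start the weak measurement. Let $\beta=\mathrm{tr}_R\Psi$ and $D_{j,a}=\mathrm{tr}_R\big((L_{j,a}-\langle L_{j,a}\rangle)\Psi\big)$. By Fact 5.4,
$$d\beta=2\sum_{j,a}D_{j,a}\,dW_{j,a}.$$
Because $K_u$ is invertible and acts only on $R$, the support of $\beta$ never changes. So Itô's formula applies to $S(\beta)$, which takes values in $[0,q\ln2]$. After localization and monotone convergence, Fact 3.2(3) yields
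$$2\,\mathbb E\int_0^{1/d}\sum_{j,a}\|D_{j,a}\|_\beta^2\,du\le q\ln2.$$
Fix $u\le1/d$ with $\mathbb E\sum_{j,a}\|D_{j,a}\|_\beta^2\le qd$.

Since $\mathcal L$ is self-adjoint and $\mathcal L(L_a)=-dL_a$,
$$e^{-du}\sqrt{F(\Lambda)}=\mathbb E\sum_a\mathrm{tr}\big((B_a\otimes L_a)\Psi\big)=\mathbb E\sum_a\mathrm{tr}(\beta B_a)\langle L_a\rangle+\mathbb E\sum_{j,a}\mathrm{tr}(B_aD_{j,a}).$$
We have $\mathbb E\sum_a\mathrm{tr}(\beta B_a^2)=1$ and $\sum_a\langle L_a\rangle^2=\|Z_{[N]}\|_2^2$. By Cauchy–Schwarz, the right side is at most
$$\big(\mathbb E\|Z_{[N]}\|_2^2\big)^{1/2}+\big((N/m)\,qd\big)^{1/2}.$$
The lemma follows because $e^{-du}\ge1/e$ and $(N/m)qd\le2N\sqrt{\bar q}$. ∎

### 5.4 Correlations Across a Cut

Fix the time $u$ given by Lemma 5.6.

**Lemma 5.7.** *Let $J,J'$ be the left and right halves of a dyadic subinterval of $[N]$. Then*
$$\mathbb E\,\mathrm{tr}(Z_JZ_{J'})\lesssim|J|\sqrt{\bar q}\,\ell.$$

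*Proof.* This time, run the weak measurement first. Define a conditioning variable $\Gamma$ as follows.

- If $|J|\ge m$, then $J$ and $J'$ are unions of blocks. Let $\Gamma$ be trivial.
- If $|J|<m$, then $J\cup J'$ lies inside one block. Let $\Gamma=\xi$.

Consider the random states
$$\tau=\mathbb E[\Psi_J\otimes\Psi_{J'}\mid\Gamma],\qquad\eta=\mathbb E[\Psi_{J\cup J'}\mid\Gamma].$$
They have the same marginals $\eta_J,\eta_{J'}$. The state $\eta$ is that of these references before the protocol starts, and $\mathbb E\eta$ is maximally mixed. With $W$ as in Lemma 5.3, it follows that $\mathbb E\,\mathrm{tr}(W\eta)=0$. Hence
$$\mathbb E\,\mathrm{tr}(Z_JZ_{J'})=\mathbb E\,\mathrm{tr}(W\tau)=\mathbb E\,\mathrm{tr}\big(W(\tau-\eta_J\otimes\eta_{J'})\big)-\mathbb E\,\mathrm{tr}\big(W(\eta-\eta_J\otimes\eta_{J'})\big).\tag{7}$$
We bound the mutual information in each of $\eta$ and $\tau$. All information quantities below are conditioned on $\Gamma$ and averaged over it.

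*The inputs.* Let $v=\max J$. Before the protocol starts, let $\mathsf{Past}$ consist of the pairs $P_tR_t$ with $t\le v$, together with the paths of the blocks that end by time $v$. Let $\mathsf{Future}$ consist of the remaining pairs and paths. For some $b\lesssim\bar q\ell$,
$$I(\mathsf{Past}:\mathsf{Future})\le b,\qquad\mathrm{TC}(\eta_{J'})\le b.\tag{8}$$
Indeed, if $|J|\ge m$, both quantities vanish. If $|J|<m$, the state given $\xi$ is a product over blocks. Both quantities are then at most the total correlation of one block, and Lemma 5.5 applies. In particular, $I(R_J:R_{J'})_\eta\le b$.

*The product of posteriors.* Let $U$ consist of the first $v$ outcomes of the protocol and the paths in $\mathsf{Past}$. Let $V$ be the rest of $(c,\xi)$. Extend $\tau$ by these classical variables, so that given $(U,V)$ the references are in the state $\Psi_J\otimes\Psi_{J'}$. By the chain rule and data processing,
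$$I(R_J:R_{J'})_\tau\le I(U:R_{J'})+I(R_J:R_{J'}\mid U)\le I(U:R_{J'})+I(R_J:V\mid U).$$
Each of the last two terms involves only one of $R_J$ and $R_{J'}$. It therefore has the same value in the actual experiment.

In that experiment, $(U,R_J)$ is produced from $\mathsf{Past}$, so $I(U:R_{J'})\le b$. Given $U$, the variable $V$ is produced from $\mathsf{Future}$ and the memory $Q_v$ after step $v$. So
$$I(R_J:V\mid U)\le I(R_J:\mathsf{Future}\mid U)+I(R_J:Q_v\mid U,\mathsf{Future})\le b+2q.$$
Altogether, $I(R_J:R_{J'})_\tau\le2b+2q$.

By (3) and (8), both $\tau$ and $\eta$ satisfy the hypothesis of Lemma 5.3 with parameter $3b+2q\lesssim\bar q\ell$. Apply that lemma to the two terms of (7). ∎

### 5.5 Putting Everything Together

*Proof of Theorem 5.1.* Expanding over the dyadic tree gives
$$\|Z_{[N]}\|_2^2=\sum_t\|Z_{\{t\}}\|_2^2+2\sum_{(J,J')}\mathrm{tr}(Z_JZ_{J'}).$$
The first sum is at most $N$. On each of the $\log_2N$ levels, the lengths $|J|$ add up to $N/2$. By Lemma 5.7, $\mathbb E\|Z_{[N]}\|_2^2\lesssim N\sqrt{\bar q}\,\ell^2$. Lemma 5.6 now gives (5). ∎

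**Theorem 5.8.** *Let $\ell_0=\log(d/\epsilon)$. A $q$-qubit mixedness tester with success probability at least $0.65$ needs*
$$N\gtrsim\frac d{\epsilon^2}+\min\left\{\frac{d^{3/2}}{\bar q^{1/4}\epsilon^2\ell_0},\ \frac{d^2}{\bar q\,\epsilon^4\ell_0^2}\right\}.$$

*Proof.* Theorem 4.3 and (4) give $N\gtrsim d/\epsilon^2$. For the second term we may assume $N\le d^2/\epsilon^2$, so that $\log(2Nd)\lesssim\ell_0$. Theorems 4.3 and 5.1 then give
$$(N^2\sqrt{\bar q}+N\bar qd)\,\ell_0^2\gtrsim d^3/\epsilon^4.$$
One of the two summands accounts for at least half of the left side. ∎

*Proof of Corollary 1.2.* Split the sorted spectrum into consecutive groups of $k$ eigenvalues, ignoring any remainder. The smallest eigenvalue in group $j$ is $\lambda_{jk}$, and $\sum_jk\lambda_{jk}\ge\mu_k$. Choose $0\le w_j\le k\lambda_{jk}$ with $\sum_jw_j=\mu_k$. Then
$$\sigma=\bigoplus_jw_j\mathbb 1_k/k+(1-\mu_k)\sigma'$$
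for some state $\sigma'$.

The map $\rho\mapsto\bigoplus_jw_j\rho+(1-\mu_k)\sigma'$ sends $\mathbb 1_k/k$ to $\sigma$ and multiplies trace distances by $\mu_k$. One copy of its output can be prepared by consuming a copy of $\rho$ with probability $\mu_k$.

Run a tester for $\sigma$ on these outputs, and abort if it would consume more than $100\mu_kN$ copies. By Markov's inequality this happens with probability at most $1/100$. Steps that consume no copy can be merged into neighboring instruments. The result is a $q$-qubit mixedness tester in dimension $k$, with error $\epsilon/\mu_k$ and success probability above $0.65$. Apply Theorem 5.8. ∎

## 6 State Certification Algorithm

**Theorem 6.1.** *For every $\sigma$, $N_q(\sigma,\epsilon)\le N^*(d,\epsilon,q)\cdot O(\log^5(2d))$.*

We use two known results.

**Lemma 6.2** (batching the tester of [BOW19]; see [WC26, Appendix A]). *For $2\le t\le\lceil d/\epsilon^2\rceil$, certification with $t$-copy measurements takes $O(d^2/(t\epsilon^4)+d/\epsilon^2)$ copies.*

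**Lemma 6.3** ([PSW25]; see [PSTW25, Theorem 1.9]). *There is a $t$-copy measurement with Hermitian output $\hat\rho$ such that $\mathbb E\hat\rho=\rho$ and, for every Hermitian $O$,*
$$\mathrm{Var}\,\mathrm{tr}(O\hat\rho)\le\tfrac2t\big(\mathrm{tr}(\rho O^2)+t^{-1/2}\|O\|_2^2\big).$$

This form follows by pairing their second-moment formula with $O\otimes O$ and bounding the expected height of the sampled Young diagram by $2\sqrt t$.

**Lemma 6.4.** *For $1\le t\le\lceil d/\epsilon^2\rceil$, certification with adaptive $t$-copy measurements takes $O\big((d+d^{3/2}t^{-1/4})\epsilon^{-2}\log^4(2d)\big)$ copies.*

*Proof.* Let $k$ range over the $L\le\log_2(2d)$ powers of two in $[d]$. Let $\Pi_k$ project onto the eigenvectors of $\sigma$ with index at least $k$, and set $\theta_k=\epsilon^2/(2kL^2)$. Let $n$ be the least multiple of $t$ exceeding $CL^3(d+d^{3/2}t^{-1/4})/\epsilon^2$. The algorithm is as follows.

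1. Average $n/t$ independent estimates from Lemma 6.3 to obtain $\hat\rho$.
2. For each $k$, measure the observable $A_k=\Pi_k(\hat\rho-\sigma)\Pi_k$ on $n$ fresh copies, one at a time. Let $Y_k$ be the sample mean minus $\mathrm{tr}(\sigma A_k)$.
3. Reject if $Y_k>\theta_k/2$ for some $k$.

Let $\Delta_k=\Pi_k(\rho-\sigma)\Pi_k$ and $\delta_k=\|\Delta_k\|_2$, so that $\mathbb EY_k=\delta_k^2$. The matrix $\Delta_k-\Delta_{2k}$ has rank at most $2k$ and Hilbert–Schmidt norm at most $\delta_k$. Hence $\|\rho-\sigma\|_1\le\sum_k\sqrt{2k}\,\delta_k$. If $\rho$ is $\epsilon$-far from $\sigma$, then $\delta_k^2\ge\theta_k$ for some $k$.

To bound the variance, write $E=A_k-\Delta_k$. The law of total variance and Lemma 6.3 give
$$\mathrm{Var}\,Y_k\le\mathrm{Var}\,\mathrm{tr}(\Delta_k\hat\rho)+\tfrac1n\mathbb E\,\mathrm{tr}(\rho A_k^2)\le\tfrac{5}n\delta_k^2+\tfrac1n\mathbb E\,\mathrm{tr}(\rho E^2).$$
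Work in an eigenbasis of $\Pi_k\rho\Pi_k$ on the range of $\Pi_k$, with eigenvalues $p_i$. Applying Lemma 6.3 to real and imaginary parts gives $\mathbb E|E_{ij}|^2\le(p_i+p_j+2t^{-1/2})/n$. Therefore
$$\mathbb E\,\mathrm{tr}(\rho E^2)\le\tfrac1n\Big(d\sum_ip_i^2+1+2d/\sqrt t\Big).$$
Since $\lambda_k\le1/k$, we have $\sum_ip_i^2\le2/k+2\delta_k^2$. Using $n\ge d$, we conclude that
$$\mathrm{Var}\,Y_k\lesssim\frac{\delta_k^2}n+\frac{d/k+d/\sqrt t}{n^2}.$$
For large enough $C$, it follows that $\mathrm{Var}\,Y_k\le\max\{\delta_k^2,\theta_k\}^2/(100L)$. Chebyshev's inequality and a union bound prove correctness. The algorithm uses $(L+1)n$ copies. ∎

*Proof of Theorem 6.1.* The memory supports batches of size $t=1+\lfloor q/\lceil\log_2d\rceil\rfloor\ge\bar q/\lceil\log_2d\rceil$. If $t\ge\lceil d/\epsilon^2\rceil$, then Lemma 6.2 with batches of size $\lceil d/\epsilon^2\rceil$ uses $O(d/\epsilon^2)$ copies. Otherwise, use the better of Lemmas 6.2 and 6.4. If $t=1$, then $\bar q\le\lceil\log_2d\rceil$, and Lemma 6.4 alone gives the claim. ∎

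## 7 Instance-Optimal Bounds for Nearly Pure States

Let $e_1,\dots,e_d$ be an eigenbasis of $\sigma$, in decreasing order of eigenvalue.

### 7.1 Lower Bound

**Lemma 7.1.** *If $\lambda_1\ge1/2$ and $r=r(4\epsilon^2)\ge2$, then*
$$N_q(\sigma,\epsilon)\gtrsim\frac{\min\{\sqrt r,\ r/2^q\}}{\epsilon^2\log(d/\epsilon)}+\frac1{\epsilon^2}.$$

*Proof.* Let $\delta=4\epsilon^2$ and $\ell_0=\log(d/\epsilon)$.

*The instance.* We have $\sum_{i\ge2}\min\{\lambda_i,\delta/(r-1)\}\ge\delta$. Indeed, if $\lambda_r\ge\delta/(r-1)$, the indices $2,\dots,r$ suffice. Otherwise the indices $i\ge r$ suffice, by the minimality of $r$. So we can choose $0\le\tau_i\le\lambda_i$ for $i\ge2$, summing to $\delta$, with each $\tau_i\le w:=2\delta/r$. Put $\tau_1=1-\delta$ and $\tau=\mathrm{diag}(\tau_i)$.

Let $x_1=1$, and let $x_2,\dots,x_d$ be independent uniform phases. Let $\psi_x$ be the pure state with vector $\sum_i\sqrt{\tau_i}\,x_ie_i$. Then
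$$\mathbb E\psi_x=\tau,\qquad\psi_x\preceq d\tau,\qquad\|\psi_x-\tau\|_1\ge2\sqrt{\delta(1-\delta)}>2\epsilon.$$
Mixing each copy equally with the state $2\sigma-\tau$ sends $\tau$ to $\sigma$ and halves distances. So a tester for $\sigma$ distinguishes $\tau$ from $\psi_x$ with the same memory. Since $d_B(\psi_x,\tau)^2\lesssim\epsilon^2$, this already requires $N\gtrsim1/\epsilon^2$.

*Chain rule.* Let $\alpha^0_t$ and $\alpha_{t,x}$ be the states of $(c,Q)$ after $t$ copies of $\tau$ and of $\psi_x$, respectively. Put $\alpha_t=\mathbb E_x\alpha_{t,x}$ and $\omega=\mathbb E_x[\alpha_{t,x}\otimes\psi_x]$. Data processing gives
$$D(\alpha_{t+1}\|\alpha^0_{t+1})\le D(\omega\|\alpha_t^0\otimes\tau)=D(\alpha_t\|\alpha_t^0)+D(\omega\|\alpha_t\otimes\tau).\tag{9}$$
We bound $d_B(\omega,\alpha_t\otimes\tau)$ in two steps.

*The transcript.* By Holevo's bound, $I(c:x)\le NS(\tau)\lesssim N\epsilon^2\ell_0$. Talagrand's inequality [Tal96] states that $W_2(\nu,\gamma)^2\le2D(\nu\|\gamma)$ for the standard Gaussian measure $\gamma$. A uniform phase is a Lipschitz function of a standard Gaussian, so the same inequality holds on the torus up to a constant.

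Apply it to the posterior of $x$ given $c$. This couples $x$ to a vector $z$ of uniform phases (with $z_1=1$) that is *independent of $c$* and satisfies $\mathbb E\|x-z\|^2\lesssim I(c:x)$. Let $\omega'$ be obtained from $\omega$ by supplying $\psi_z$ in place of the new copy $\psi_x$. By joint convexity,
$$d_B(\omega,\omega')^2\le w\,\mathbb E\|x-z\|^2\lesssim wN\epsilon^2\ell_0.$$

*The memory.* Fix $c$. Let $\beta_z$ be the state of $Q$ given $(c,z)$. Let $\beta=\mathbb E_z\beta_z$, with nonzero eigenvalues $a_u$. The diagonal blocks of $\mathbb E_z[\beta_z\otimes\psi_z]-\beta\otimes\tau$ vanish. Its $(i,j)$ block for $i\ne j$ is $\sqrt{\tau_i\tau_j}\,\hat\beta^{ij}$, where $\hat\beta^{ij}=\mathbb E[z_i\bar z_j\beta_z]$.

The functions $z_i\bar z_j$ with $i>j$ are orthonormal, and $i>j$ implies $\tau_i\le w$. By Bessel's inequality, the squared Fisher norm of this difference is
$$4\sum_{i>j}\sum_{u,v}\frac{\tau_i\tau_j|\hat\beta^{ij}_{uv}|^2}{a_u\tau_i+a_v\tau_j}\le4w\sum_{u,v}\frac{\mathbb E|(\beta_z)_{uv}|^2}{a_v}=4w\,\mathbb E\,\mathrm{tr}(\beta_z^2\beta^{-1})\le4w2^q.$$
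The last step uses $\beta_z^2\preceq\beta_z$. Averaging over $c$ and using Fact 3.2(4) gives $d_B(\omega',\alpha_t\otimes\tau)^2\le4w2^q$.

*Conclusion.* We have $\omega\preceq d\,\alpha_t\otimes\tau$. Apply the triangle inequality and Lemma 3.3 with $M=d^2/\epsilon^2$. Each increment in (9) is then $\lesssim(\epsilon^2\ell_0/r)(N\epsilon^2\ell_0+2^q)$. By Pinsker's inequality, the $N$ increments must sum to $\Omega(1)$. So $y=N\epsilon^2\ell_0$ satisfies $y(y+2^q)\gtrsim r$, which proves the lemma. ∎

### 7.2 Upper Bound

**Lemma 7.2.** *Let $\Pi$ be a projector of rank $D\ge1$ with $\Pi e_1=0$, and let $y=\Pi\rho e_1$. A $q$-qubit tester can distinguish $y=0$ from $\|y\|\ge\epsilon/4$ with probability $0.99$, using $O(g_q(D)/\epsilon^2)$ copies.*

*Proof.* We give one test for each branch of $g_q$.

*Without memory.* Draw a Haar-random basis $f_1,\dots,f_D$ of the range of $\Pi$. Use the POVM with rank-one elements $vv^\dagger$, where
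$$v=\tfrac12(e_1/\sqrt D+\zeta f_i),\qquad i\in[D],\ \zeta^4=1,$$
together with the element $\mathbb 1-\Pi-e_1e_1^\dagger$. Output the vector $\sqrt D\,\zeta f_i$, or $0$ for the last element.

Given the basis, the output has mean $y$ and second moment $\Sigma=\sum_i(\rho_{11}+Df_i^\dagger\rho f_i)f_if_i^\dagger$. Take two independent averages of $n$ outputs each. The real part of their inner product has mean $\|y\|^2$ and variance at most $2y^\dagger\Sigma y/n+\|\Sigma\|_2^2/n^2$. The fourth moments of a Haar-random vector give $\mathbb E\,y^\dagger\Sigma y\lesssim\|y\|^2$ and $\mathbb E\|\Sigma\|_2^2\lesssim D$. By Chebyshev's inequality, $n=O(\sqrt D/\epsilon^2)$ suffices.

*With memory.* Suppose $q\ge1$, and let $k=\min\{2^q-1,D\}$. Let $y'$ be the projection of $y$ onto the span of $f_1,\dots,f_k$. If $\|y\|\ge\epsilon/4$, then with probability $0.99$ we have $\|y'\|\ge1/T$, where $T=C\sqrt{D/k}/\epsilon$.

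Let the memory hold the space spanned by $e_1,f_1,\dots,f_k$, starting in $e_1$. On the memory and one copy, define
$$V=\sum_{i\le k}\big(f_ie_1^\dagger\otimes e_1f_i^\dagger+e_1f_i^\dagger\otimes f_ie_1^\dagger\big).$$
Then $\|V\|_\infty\le1$ and $H:=\mathrm{tr}_2(V(\mathbb 1\otimes\rho))=y'e_1^\dagger+e_1y'^\dagger$.

Draw $\theta$ uniformly from $[0,T]$. For each of $n$ copies, apply $e^{-i\theta V/n}$ and discard the copy. As in [LMR14], a Taylor expansion shows that each step agrees with conjugation by $e^{-i\theta H/n}$ up to $O(T^2/n^2)$ in trace norm. For $n=O(T^2)$, the total error is at most $0.01$.

Finally, test whether the memory has left $e_1$. If $y=0$, this has probability at most $0.01$. If $\|y'\|\ge1/T$, it has probability at least $\mathbb E\sin^2(\theta\|y'\|)-0.01\ge0.24$. A constant number of repetitions uses $O((1+D/2^q)/\epsilon^2)$ copies. ∎

### 7.3 Putting Everything Together

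*Proof of Theorem 1.3.* If $r(4\epsilon^2)\ge2$, the lower bound is Lemma 7.1. Otherwise it suffices to show $N\gtrsim1/\epsilon^2$. Rotating $\sigma$ by the angle $2\epsilon$ in the plane of $e_1,e_2$ gives an $\epsilon$-far state at Bures distance $O(\epsilon)$, which implies this.

For the upper bound, let $r=r(\epsilon^2/100)$. Let $\Pi$ project onto $e_2,\dots,e_r$, and let $\Pi'$ project onto $e_{r+1},\dots,e_d$. Measuring $O(1/\epsilon^2)$ copies in the eigenbasis lets us accept $\sigma$ and reject every $\rho$ with $1-\rho_{11}>\epsilon/50$ or $\mathrm{tr}(\Pi'\rho)>\epsilon^2/50$, with probability $0.99$.

For any other $\rho$, positivity gives $\|\Pi'\rho e_1\|^2\le\epsilon^2/50$. Splitting $\rho-\sigma$ into blocks along $e_1$ and its complement,
$$\|\rho-\sigma\|_1\le\epsilon/20+2\epsilon/\sqrt{50}+2\|\Pi\rho e_1\|.$$
So if such a $\rho$ is $\epsilon$-far, then $\|\Pi\rho e_1\|\ge\epsilon/4$. This is impossible if $r=1$. Otherwise Lemma 7.2 detects it. ∎

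For a pure state with white noise, both obstacles are present and their costs add.

**Corollary 7.3.** *Let $\sigma=\mathrm{diag}(1-\mu,\mu/d,\dots,\mu/d)$ with $C\epsilon\le\mu\le1/2$. Then*
$$N_q(\sigma,\epsilon)=\widetilde\Theta\big(g_q(d)/\epsilon^2+\mu^{-1}N^*(d,\epsilon/\mu,q)\big).$$

*Proof.* For the lower bound, use Lemma 7.1, where $r(4\epsilon^2)\ge d/2$, and Corollary 1.2 with $k=\lceil d/2\rceil+1$.

For the upper bound, first rule out $|\rho_{11}-(1-\mu)|>\epsilon/50$ using $O(1/\epsilon^2)$ copies. Then run Lemma 7.2 with $\Pi=\mathbb 1-e_1e_1^\dagger$. If an $\epsilon$-far state violates neither condition, its normalized restriction to $\Pi$ is $\epsilon/(4\mu)$-far from maximally mixed. Each copy yields that restriction with probability at least $\mu/2$, so Theorem 6.1 finishes the proof. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 3.3

Let $(p_u,\phi_u)$ and $(p'_v,\phi'_v)$ be the eigenvalues and eigenvectors of $\omega$ and $\omega_0$. Following [NS09], define the distributions
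$$P(u,v)=p_u|\langle\phi_u,\phi'_v\rangle|^2,\qquad P_0(u,v)=p'_v|\langle\phi_u,\phi'_v\rangle|^2,$$
and let $x=P/P_0$. Direct computation gives
$$D(\omega\|\omega_0)=\mathbb E_{P_0}[x\ln x-x+1],\qquad\mathbb E_{P_0}x^2=\mathrm{tr}(\omega^2\omega_0^{-1})\le\kappa.$$
The inequality holds because $\omega\preceq\kappa\omega_0$ implies $\omega^{1/2}\omega_0^{-1}\omega^{1/2}\preceq\kappa\mathbb 1$.

By Hölder's inequality, $\|\sqrt\omega\sqrt{\omega_0}\|_1\le\|\omega^{1/4}\omega_0^{1/4}\|_2$. Hence
$$\mathbb E_{P_0}(\sqrt x-1)^2=2-2\,\mathrm{tr}(\sqrt\omega\sqrt{\omega_0})\le2-2\|\sqrt\omega\sqrt{\omega_0}\|_1^2\le2d_B(\omega,\omega_0)^2.$$

For $x\le M$ we have $x\ln x-x+1\lesssim(\sqrt x-1)^2\ln M$. For $x>M\ge3$ we have $x\ln x-x+1\le x^2(\ln M)/M$. Taking expectations proves the lemma. ∎
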